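# DYNAMIC TIME LAG REGRESSION: OPTIMAL PREDICTION WITHOUT IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic Time Lag Regression (DTLR) predicts an effect and its delay by fitting a Gaussian mixture and selecting the lag of largest weight. Chandorkar et al. (2020) proved that this rule minimizes the square loss when the mixture is the true law and its parameters have been identified. This paper removes both hypotheses. Over a nonparametric class of noise laws, and for arbitrary positive hyper-parameters, every stable solution of the learning equations gives a Bayes-optimal predictor, simultaneously for all losses increasing in the absolute error. The population learning iteration reaches the Bayes risk from any positive initial weights.

In the original model, the optimality statement is strengthened to an excess risk inequality with optimal constants, independent of the number of lags, and the open question of the stability of localized solutions is answered. Finally, for deterministic lags, maximum likelihood is shown to remain exactly optimal under arbitrary Gaussian auto-correlation.

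## 1 INTRODUCTION

Many forecasting tasks involve an effect that follows its cause after an unobserved delay. In space weather, for instance, both the speed of the solar wind and its travel time to the Earth depend on the state of the Sun.

Chandorkar et al. (2020) address such tasks with a mixture having one component per candidate lag. Their main result, Proposition 3.1, says that the component of largest weight yields the optimal predictor. Its proof evaluates the risk under the fitted mixture itself. It therefore does not apply if the noise is non-Gaussian or correlated, if the variances are wrong, or if training ends at another solution. Their stability analysis leaves open whether localized solutions are stable and whether non-localized ones exist.

This paper evaluates the risk under the law of the data, and shows that DTLR predicts optimally in many situations where the fitted law is wrong.

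**Related work.** To our knowledge, the above proposition is the best available guarantee for DTLR. Mixture likelihoods can have bad local maxima (Jin et al., 2016). Global convergence of EM or its gradient variant is known for several Gaussian location mixtures (Xu et al., 2016; Zhou et al., 2025; arXiv:2612.34252), and Serov et al. (2026) study such mixtures with a misspecified variance. These works concern the recovery of a Gaussian mixture. Here the components differ in covariance, the data need not follow a Gaussian mixture, and the object recovered is a decision.

For fixed predictors, learning the DTLR weights is a log-optimal portfolio problem, and the weight update is that of Cover (1984). The idea that stochastically better assets receive larger optimal weights is classical (Hadar and Seo, 1988; Landsberger and Meilijson, 1990). Assumption (A2) below is in the spirit of the joint stochastic orders of Shanthikumar and Yao (1991). We need a quantitative comparison that holds away from the optimum, while the predictors and hyper-parameters move. Our treatment of the predictors uses the symmetrization idea behind Anderson's (1955) inequality.

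Square-root inequalities between surrogate and target risks are familiar in classification (Zhang, 2004) and in regression with deferral (Mao et al., 2024), for other surrogates.

**Organization of the paper.** Section 2 presents the setting. Section 3 states the results on optimality, excess risk, stability and auto-correlation. Section 4 treats the convergence of the algorithm. Proofs are in the appendices.

## 2 PROBABILISTIC SETTING

### 2.1 POSITION OF THE PROBLEM

Let $x$ be the cause and $\mathbf y\in\mathbb R^K$ the effect series at the $K\ge2$ candidate lags, with $\mathbb E\|\mathbf y\|^2<\infty$. Expectation given $x$ is written $\mathbb E_x$, and statements about $x$ hold almost surely. Set
$$\mathbf m(x)=\mathbb E_x\mathbf y,\qquad \epsilon=\mathbf y-\mathbf m(x),\qquad s_i(x)=\mathbb E_x\epsilon_i^2 .$$

**Assumption A.** Conditionally on $x$:

* **(A1)** The noise $\epsilon$ has a density that is even in each $\epsilon_i$ and non-increasing in each $|\epsilon_i|$.
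* **(A2)** There is a lag $k=k(x)$ such that, for every $j\ne k$, the vector $a=(|\epsilon_i|)_i$ can be coupled with a non-negative vector $a'$ whose law is invariant under the exchange of coordinates $k$ and $j$, with
$$a_k\le a'_k,\qquad a_j\ge a'_j,\qquad a_l=a'_l\quad(l\neq k,j).$$

Under (A2), $|\epsilon_k|$ is stochastically smaller than every $|\epsilon_j|$. A lag $j$ is called *optimal* if $|\epsilon_j|$ and $|\epsilon_k|$ have the same law.

Here are two examples. All the densities involved are even and unimodal, and may depend arbitrarily on $x$.

1. *Random lag.* A lag $\tau$ is drawn from a distribution $\pi(x)$. Given $\tau$, the $\epsilon_i$ are independent, those with $i\ne\tau$ share a background law, and $\epsilon_\tau$ follows a second law that is stochastically smaller in absolute value. Take $k=\arg\max_i\pi_i$. When $\tau=k$, raise $a_k$ to the background law by quantile coupling, with probability $1-\pi_j/\pi_k$. Otherwise keep $a'=a$. Lags $k$ and $j$ then play symmetric roles in $a'$.
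2. *Arbitrary noise profile.* The $\epsilon_i$ are independent, each with its own law, and $|\epsilon_k|$ is stochastically smallest. Raise $a_k$ to the law of $a_j$.

Assumption A is also preserved when $\epsilon$ is multiplied by an independent positive random factor. It thus allows heavy tails, heteroscedasticity and a common random volatility.

### 2.2 LEARNING CRITERION

We consider the model analyzed and implemented by Chandorkar et al. (2020), in which $\alpha_{ij}=\alpha\delta_{ij}$. Its parameter $\theta=(\hat{\mathbf y},\hat{\mathbf p},\sigma,\alpha)$ consists of square-integrable predictors, probability weights, and hyper-parameters $\sigma,\alpha>0$:
$$P_\theta(\cdot\,|\,x)=\sum_i\hat p_i(x)\,\mathcal N\big(\hat{\mathbf y}(x),\ \sigma^2(\mathrm{Id}+\alpha e_ie_i^\top)^{-1}\big).\tag{1}$$
As in their analysis, $\hat{\mathbf y}$ and $\hat{\mathbf p}$ are unrestricted functions of $x$. Expectations are population expectations. Define
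$$\beta=\frac{\alpha}{\sigma^2},\quad h_i=e^{-\beta(y_i-\hat y_i)^2/2},\quad Z=\sum_i\hat p_ih_i,\quad q_i=\frac{\hat p_ih_i}{Z},\quad G_i=\mathbb E_x\frac{h_i}{Z}\in(0,\infty].$$
Up to a constant, the log-likelihood is
$$\mathcal L(\theta)=-K\log\sigma+\tfrac12\log(1+\alpha)+\mathbb E\,\ell_x,\qquad \ell_x=\mathbb E_x\Big[\log Z-\frac{\|\mathbf y-\hat{\mathbf y}\|^2}{2\sigma^2}\Big].$$
The learning equations are
$$\hat y_i=\frac{\mathbb E_x[y_i(1+\alpha q_i)]}{\mathbb E_x[1+\alpha q_i]},\qquad \hat p_i=\mathbb E_xq_i,\tag{2}$$
$$\frac{\sigma^2}{1+\alpha}=\mathbb E\sum_iq_i(y_i-\hat y_i)^2,\qquad \sigma^2=\frac1{K-1}\mathbb E\sum_i(1-q_i)(y_i-\hat y_i)^2.\tag{3}$$

A solution of (2) has $G_i=1$ whenever $\hat p_i>0$. We call it *admissible* if $G_i\le1$ for all $i$. The weight update multiplies an infinitesimal weight on lag $i$ by $G_i$, so an inadmissible solution is linearly unstable. Every local maximizer of $\ell_x$ is admissible (Appendix A.3).

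## 3 THEORETICAL ANALYSIS

### 3.1 LOSS FUNCTION AND OPTIMAL PREDICTOR

The composite predictor announces the lag $\hat I(x)\in\arg\max_i\hat p_i(x)$, with ties broken arbitrarily, and the value $\hat y_{\hat I(x)}(x)$. The smallest square loss attainable by any lag and value depending on $x$ is $\mathbb E\min_is_i$. The excess risk is therefore
$$\mathcal E(\theta)=\mathbb E(y_{\hat I}-\hat y_{\hat I})^2-\mathbb E\min_is_i=\mathbb E(\hat y_{\hat I}-m_{\hat I})^2+\mathbb E\big[s_{\hat I}-\min_is_i\big].\tag{4}$$

**Theorem 3.1.** *Under Assumption A, for every $\sigma,\alpha>0$, equations (2) have exactly one admissible solution. It is the global maximizer of $\ell_x$, it satisfies $\hat{\mathbf y}=\mathbf m$, and its lag $\hat I$ is optimal. Moreover, for every non-decreasing $\rho:\mathbb R_+\to\mathbb R_+$,*
$$\mathbb E_x\,\rho(|y_{\hat I}-\hat y_{\hat I}|)=\min_{i,\ c\in\mathbb R}\mathbb E_x\,\rho(|y_i-c|).$$
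*In particular $\mathcal E(\theta)=0$.*

*Proof.* See Appendix A. ■

Proposition 3.1 of Chandorkar et al. (2020) is the special case where the data follow (1), $\theta$ is the true parameter and $\rho(z)=z^2$. Indeed, (1) is an instance of Example 1, and the true parameter maximizes the likelihood. Theorem 3.1 does not even require the hyper-parameters to solve (3).

### 3.2 EXCESS RISK

In the original model, the guarantee extends to all parameters, whether or not they solve the learning equations.

**Theorem 3.2.** *Let the data follow (1) with parameter $\theta_\star=(\mathbf m,\pi,\sigma_\star,\alpha_\star)$. For any $\theta$, put $\Delta=\mathcal L(\theta_\star)-\mathcal L(\theta)$. Then*
$$\mathcal E(\theta)\le2\sigma^2\Delta+2\sqrt2\,\sigma_\star^2\sqrt\Delta .$$
*For every $K\geq 2$, neither of the constants $2$ and $2\sqrt2$ can be lowered.*

**Proposition 3.3.** *In the same setting, let $\hat\theta$ maximize the likelihood of $n$ independent pairs $(x,\mathbf y)$ over $N$ candidates that include $\theta_\star$. Suppose all candidates satisfy $|\hat y_i-m_i|\le B$, where $B\ge\sigma_\star$. With probability at least $1-\eta$,*
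$$\mathcal E(\hat\theta)\le4\sigma_\star^2\sqrt{2\lambda}+18B^2\lambda,\qquad\lambda=\frac{\log(N/\eta)}n .$$
*Conversely, if $1\le d=\lfloor\log_2N\rfloor\le n$, there is such a family on which every learning rule has worst-case expected excess risk at least $\frac18\sigma_\star^2\sqrt{d/n}$.*

*Proofs.* See Appendix B. ■

Neither upper bound involves $K$, $\alpha_\star$, or a gap between the weights.

### 3.3 STABILITY OF LOCALIZED SOLUTIONS

A solution is *localized* if $\hat{\mathbf p}(x)=e_{I(x)}$ for some function $I$.

**Theorem 3.4.** *(i) For any law of the data, a localized solution of (2) has $\hat{\mathbf y}=\mathbf m$. It is admissible if and only if*
$$\mathbb E_x\exp\big(\beta(\epsilon_I^2-\epsilon_j^2)/2\big)\le1\quad\text{for all }j,$$
*and in that case $\mathcal E(\theta)=0$.*

*(ii) Suppose that, given $x$ and a latent variable, the $\epsilon_i$ are independent centered Gaussians. A localized solution of (2)–(3) is admissible if and only if $P_\theta$ is the true conditional law.*

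*Proof.* See Appendix C. ■

This answers the open question for data following (1). If the true lag is random on a set of causes of positive probability, every localized solution is unstable, and $\theta_\star$ is a non-localized solution maximizing the likelihood. If the lag is deterministic, the only admissible localized solution is the global maximizer $\theta_\star$.

### 3.4 AUTO-CORRELATED EFFECTS

Let $R(x)$ be any positive definite correlation matrix and $g(x)$ a deterministic lag. Consider
$$\mathbf y\,|\,x\sim\mathcal N\big(\mathbf m(x),\ \sigma_\star^2(R(x)^{-1}+\alpha_\star e_ge_g^\top)^{-1}\big),\qquad\alpha_\star>0.\tag{5}$$
This is the covariance of a stationary Gaussian series once the cause has supplied a noisy measurement of its value at lag $g$. In general, (5) lies outside both model (1) and Assumption A.

**Theorem 3.5.** *Under (5), the likelihood $\mathcal L$ has a unique maximizer over all four parameters. It satisfies $\hat{\mathbf y}=\mathbf m$, $\hat{\mathbf p}(x)=e_{g(x)}$ and $\mathcal E(\theta)=0$.*

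*Proof.* See Appendix D. ■

When random lags and auto-correlation occur together, the conclusion of Theorem 3.1 can fail. Appendix D gives an example with three lags.

## 4 THE DTLR ALGORITHM

Consider the iteration that obtains $(\hat{\mathbf y}^{t+1},\hat{\mathbf p}^{t+1})$ by evaluating the right-hand sides of (2) at $\theta_t$. The hyper-parameters $(\sigma_t,\alpha_t)$ may follow any sequence in a compact set $H\subset(0,\infty)^2$, for example update (3) clipped to $H$. They need not converge.

**Theorem 4.1.** *Suppose Assumption A holds and all initial weights are positive. Let $r=\max_H\alpha/(1+\alpha)$. Then*
$$\|\hat{\mathbf y}^t(x)-\mathbf m(x)\|\le r^t\,\|\hat{\mathbf y}^0(x)-\mathbf m(x)\|.$$
*The total number of iterations at which $\hat I_t(x)$ is not optimal is at most*
$$C_x\big(1+\log(1/\hat p^0_k(x))\big),$$
*where $C_x<\infty$ depends only on $H$, $\hat{\mathbf y}^0(x)$ and the law of $\mathbf y$ given $x$. Consequently $\mathcal E(\theta_t)\to0$.*

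*Proof.* See Appendix E. ■

## 5 DISCUSSION AND PERSPECTIVES

The optimality of DTLR rests on less than the correctness of its model. Symmetry and unimodality of the noise center the predictors, and a stochastic order between the lags orders the weights. Neither mechanism depends on the values of the hyper-parameters.

Several questions remain. We have not shown that (2)–(3) determine the hyper-parameters uniquely, although by Theorem 3.1 the optimality of the prediction does not depend on this. Theorem 4.1 concerns the population iteration and does not cover gradient training of a neural network. Extending Proposition 3.3 to overlapping windows of a single series is another natural step.

## APPENDIX A PROOF OF THEOREM 3.1

Throughout the appendices, $p=\hat{\mathbf p}(x)$ and $\delta=\hat{\mathbf y}(x)-\mathbf m(x)$.

### A.1 CONTRACTION OF THE PREDICTORS

**Lemma A.1.** *Under (A1), for any weights, the updated predictors satisfy $|\delta_i^+|\le\frac\alpha{1+\alpha}|\delta_i|$. Moreover,*
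$$\ell_x(\mathbf m+\delta,p)\le\ell_x(\mathbf m,p)-\frac{\|\delta\|^2}{2\sigma^2}.\tag{6}$$

*Proof.* By symmetry, assume $\delta_i\ge0$. Condition on the other coordinates. Then $\epsilon_i$ has a density $\omega$ and $q_i=Q(\epsilon_i-\delta_i)$, where $\omega$ and $Q$ are even and non-increasing on $\mathbb R_+$. The conditional expectations of $\epsilon_iq_i$ and $(\epsilon_i-\delta_i)q_i$ are, respectively,
$$\int_0^\infty z\,\omega(z)[Q(z-\delta_i)-Q(z+\delta_i)]\,dz\ge0,\qquad\int_0^\infty z\,Q(z)[\omega(z+\delta_i)-\omega(z-\delta_i)]\,dz\le0 .$$
Hence $0\le\mathbb E_x[\epsilon_iq_i]\le\delta_i\mathbb E_xq_i$. The first claim follows from
$$\delta_i^+=\frac{\alpha\,\mathbb E_x[\epsilon_iq_i]}{1+\alpha\,\mathbb E_xq_i}.$$

Next, $\partial_{\delta_i}\mathbb E_x\log Z=\beta\,\mathbb E_x[(\epsilon_i-\delta_i)q_i]\le0$ for $\delta_i\geq 0$, whatever the other coordinates of $\delta$. Thus $\mathbb E_x\log Z$ is largest at $\delta=0$. Together with $\mathbb E_x\|\epsilon-\delta\|^2=\mathbb E_x\|\epsilon\|^2+\|\delta\|^2$, this gives (6). ■

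### A.2 COMPARISON OF TWO LAGS

**Lemma A.2.** *Assume (A2) and let $j\ne k$. There is a continuous function $\Gamma_j:(0,\infty)\to\mathbb R_+$, everywhere positive if $j$ is not optimal, such that whenever $p_k\le p_j$ and $p_j>0$,*
$$G_k-G_j\ge\Gamma_j(\beta)-\frac{4\beta}{p_j}\|\delta\|\big(\mathbb E_x\|\epsilon\|+\|\delta\|\big).$$

*Proof.* Note that $G_j\le1/p_j$ is finite. Put $b=(p_k+p_j)/2$. For $u\in(0,1]^K$, define
$$\bar Z(u)=b(u_k+u_j)+\sum_{l\ne k,j}p_lu_l,\qquad\psi(u)=\frac{u_k-u_j}{\bar Z(u)},$$
so that $|\psi|\le1/b$. The difference $\bar Z(h)-Z=(p_j-p_k)(h_k-h_j)/2$ is zero or has the sign of $h_k-h_j$. Therefore $(h_k-h_j)/Z\ge\psi(h)$.

*Removing $\delta$.* Let $u_i=e^{-\beta a_i^2/2}$, which is $h_i$ at $\delta=0$. Let $\bar q_i$ be the share of the $i$-th term in $\bar Z$. Then $b\psi=\bar q_k-\bar q_j$, and
$$\sum_i\Big|\frac{\partial(b\psi)}{\partial\log u_i}\Big|\le\bar q_k+\bar q_j+|\bar q_k-\bar q_j|\le2 .$$
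Also $|\log h_i-\log u_i|\le\beta\|\delta\|(\|\epsilon\|+\|\delta\|)$ and $b\ge p_j/2$. So replacing $\mathbb E_x\psi(h)$ by $\mathbb E_x\psi(u)$ costs at most the error term in the statement.

*Using the coupling.* Since $\bar Z\le1$,
$$\frac{\partial\psi}{\partial u_k}=\frac{2bu_j+\sum_{l\ne k,j}p_lu_l}{\bar Z^2}\ge\min_iu_i,$$
and likewise $-\partial\psi/\partial u_j\ge\min_iu_i$. Let $u'_i=e^{-\beta(a_i')^2/2}$ and $w=\min_i\min(u_i,u'_i)>0$. We have $u_k\ge u'_k$ and $u_j\le u'_j$, and the other coordinates agree. Integrating along the segment from $u'$ to $u$ gives
$$\psi(u)\ge\psi(u')+w\,(u_k-u'_k+u'_j-u_j).$$
Exchanging $k$ and $j$ changes the sign of $\psi$ and preserves the law of $u'$, so $\mathbb E_x\psi(u')=0$. Set
$$\Gamma_j(\beta)=\mathbb E_x[w\,(u_k-u'_k+u'_j-u_j)].$$
This does not depend on $p$ or $\delta$, and is continuous by bounded convergence. If it vanishes, then $a=a'$ almost surely, so $j$ is optimal. ■

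### A.3 CONCLUSION

*Existence.* We have $-\beta\|\mathbf y-\hat{\mathbf y}\|^2/2\le\log Z\le0$. So $\ell_x$ is continuous, tends to $-\infty$ as $\|\delta\|\to\infty$ uniformly in $p$, and has a maximizer.

At any local maximizer, the vanishing of the gradient in $\hat{\mathbf y}$ is the first equation of (2). By monotone convergence, the derivative in the direction $e_i-p$ is $G_i-1$, so $G_i\le1$ for all $i$. Since $\sum_ip_iG_i=1$, equality holds on the support of $p$. The maximizer is therefore an admissible solution.

*Uniqueness.* By Lemma A.1, every solution has $\delta=0$. If $p$ and $p'$ are admissible, then $\mathbb E_x[Z'/Z]=\sum_ip'_iG_i\le1$, and symmetrically $\mathbb E_x[Z/Z']\le1$. As $z+1/z>2$ for positive $z\ne1$, we get $Z=Z'$ almost surely. That is, $\sum_i(p_i-p'_i)e^{-\beta\epsilon_i^2/2}=0$. Since $\epsilon$ has a density, $p=p'$.

*Optimality.* If $j=\hat I\ne k$, then $p_j\ge p_k$ and $G_j=1\ge G_k$. Lemma A.2 forces $\Gamma_j(\beta)=0$, so $j$ is optimal. For all $i$, $c$ and $z\ge0$, (A1) and (A2) then give
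$$\mathbb P_x(|y_i-c|\le z)\le\mathbb P_x(|\epsilon_i|\le z)\le\mathbb P_x(|\epsilon_k|\le z)=\mathbb P_x(|y_{\hat I}-\hat y_{\hat I}|\le z).$$
This stochastic ordering proves the claim for every $\rho$. ■

## APPENDIX B EXCESS RISK

We use the inequalities of Pinsker and Le Cam (Tsybakov, 2009, Chapter 2). For two densities $f_1,f_2$, they state that $\mathrm{KL}\ge2\,\mathrm{TV}^2$ and $\mathrm{TV}^2\le1-(\int\sqrt{f_1f_2})^2$.

### B.1 PROOF OF THEOREM 3.2

Fix $x$. Let $f$ and $f_\theta$ be the true and fitted densities of $\epsilon$, and let $\tilde f$ be $f_\theta$ with $\delta$ set to zero. Then $\Delta=\mathbb E\Delta_x$, where by (6)
$$\Delta_x:=\mathrm{KL}(f\|f_\theta)\ge\frac{\|\delta\|^2}{2\sigma^2}+\mathrm{KL}(f\|\tilde f).\tag{7}$$
So the first term of (4) is at most $2\sigma^2\Delta$.

Let $k=\arg\max_i\pi_i$, which minimizes $s_i$, and suppose $j=\hat I\ne k$. Write $\epsilon^\dagger$ for $\epsilon$ with coordinates $k$ and $j$ exchanged, and set
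$$D=\epsilon_j^2-\epsilon_k^2,\qquad\zeta=\frac{|f(\epsilon)-f(\epsilon^\dagger)|}{f(\epsilon)+f(\epsilon^\dagger)} .$$
On $\{D>0\}$ we have $f(\epsilon)\ge f(\epsilon^\dagger)$ because $\pi_k\ge\pi_j$, and $\tilde f(\epsilon)\le\tilde f(\epsilon^\dagger)$ because $p_k\le p_j$.

Condition on the unordered pair $\{\epsilon,\epsilon^\dagger\}$. The event $\{D>0\}$ has probability $(1+\zeta)/2$ under $f$, and at most $1/2$ under $\tilde f$. The two conditional laws are thus at total variation distance at least $\zeta/2$. The chain rule and Pinsker's inequality give
$$\mathrm{KL}(f\|\tilde f)\ge\tfrac12\mathbb E_x\zeta^2.\tag{8}$$

Given the latent lag, $\epsilon_k$ and $\epsilon_j$ are independent Gaussians with variances $v,v'\in[0,\sigma_\star^2]$. The conditional second moment of $D$ is $3v^2+3v'^2-2vv'$. This function is convex, and checking the corners shows that it is at most $4\sigma_\star^4$. Hence
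$$s_j-s_k=\mathbb E_xD=\mathbb E_x[\zeta|D|]\le2\sigma_\star^2\sqrt{\mathbb E_x\zeta^2}.\tag{9}$$
By (7)–(9) and Jensen's inequality, the second term of (4) is at most $2\sqrt2\sigma_\star^2\sqrt\Delta$.

*The constant $2$.* Take $\pi=e_1$, and let $\theta$ equal $\theta_\star$ except that $\delta=te_1$. Then $\mathcal E=t^2$ and $2\sigma^2\Delta=(1+\alpha_\star)t^2$. Let $t\to\infty$ and then $\alpha_\star\to0$.

*The constant $2\sqrt2$.* Take $\pi=e_1$, and let $\theta$ equal $\theta_\star$ except that $p=(e_1+e_2)/2$, with $\hat I=2$. Then $\mathcal E=\sigma_\star^2\alpha_\star/(1+\alpha_\star)$ and $\zeta=\tanh(\alpha_\star|D|/4\sigma_\star^2)$. Moreover,
$$\Delta=\mathbb E\Big[\tfrac{1+\zeta}2\log(1+\zeta)+\tfrac{1-\zeta}2\log(1-\zeta)\Big]\le\mathbb E\big[\tfrac12\zeta^2+\zeta^4\big]\le\frac{\alpha_\star^2}8+O(\alpha_\star^4).$$
Letting $\alpha_\star\to0$ excludes any smaller constant. ■

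### B.2 PROOF OF PROPOSITION 3.3

Let $A_x=\int\sqrt{ff_\theta}$. Markov's inequality, applied to the square root of the likelihood ratio, shows that a given $\theta$ has sample likelihood at least that of $\theta_\star$ with probability at most $(\mathbb EA_x)^n$. By a union bound, with probability at least $1-\eta$ the maximizer satisfies $\mathbb EA_x\ge e^{-\lambda}$. Then
$$\mathbb E(1-A_x^2)\le2\lambda.\tag{10}$$

Let $j=\hat I(x)$. The event $\{y_j\ge\hat y_j\}$ has fitted probability $1/2$. Its true probability differs from $1/2$ by at least $\Phi(|\delta_j|/B)-1/2\ge|\delta_j|/(3B)$, where $\Phi$ is the standard normal distribution function. Le Cam's inequality gives $\delta_j^2\le9B^2(1-A_x^2)$.

Next, $A_x\le\int(f\tilde f)^{1/2}$. Indeed, in each coordinate the superlevel sets of $f^{1/2}$ and $\tilde f^{1/2}$ are centered intervals, and shifting one of two centered intervals cannot enlarge their intersection. So the coordinates of $\delta$ can be set to zero one at a time.

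If $j\neq k$, Le Cam's inequality bounds the affinity of the two laws given $\{\epsilon,\epsilon^\dagger\}$ by $(1-\zeta^2/4)^{1/2}$. Integrating over the pair and applying Cauchy–Schwarz yields $A_x^2\le1-\mathbb E_x\zeta^2/4$. By (9),
$$s_j-s_k\le4\sigma_\star^2(1-A_x^2)^{1/2}.$$
Averaging the two bounds and using (10) proves the upper bound.

For the lower bound we use Assouad's method. Let $x$ be uniform on $d$ points, $\mathbf m=0$, $\alpha_\star=\sqrt{d/n}$ and $\pi(x)=e_{g(x)}$, with $g$ ranging over $\{1,2\}^d$. If two functions $g$ differ at one point, the corresponding sample laws satisfy
$$\mathrm{KL}=\frac nd\cdot\frac{\alpha_\star^2}{2(1+\alpha_\star)}\le\frac12,$$
hence $\mathrm{TV}\le1/2$. Under a uniform choice of $g$, any rule therefore mistakes each $g(x)$ with probability at least $1/4$. A mistake costs at least $\sigma_\star^2\alpha_\star/(1+\alpha_\star)\ge\sigma_\star^2\alpha_\star/2$. ■

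## APPENDIX C PROOF OF THEOREM 3.4

(i) If $p=e_I$, then $q=e_I$, so (2) gives $\hat{\mathbf y}=\mathbf m$. Since $Z=h_I$, the expectation in the statement is $G_j$. By Jensen's inequality, $G_j\le1$ implies $s_I\le s_j$, whence $\mathcal E(\theta)=0$.

(ii) Draw $J$ uniformly among the lags other than $I(x)$. Let $V$ and $V'$ be the variances of $\epsilon_I$ and $\epsilon_J$ given $x$, $J$ and the latent variable. Equations (3) read
$$\mathbb EV=\frac{\sigma^2}{1+\alpha},\qquad\mathbb EV'=\sigma^2 .$$
Gaussian integration gives $\mathbb EG_J=\mathbb E\Lambda(V,V')$, where
$$\Lambda(v,v')=(1-\beta v)^{-1/2}(1+\beta v')^{-1/2}$$
for $\beta v<1$, and $\Lambda=\infty$ otherwise. Where it is finite, $\Lambda$ is the exponential of a strictly convex function, hence strictly convex. Furthermore,
$$\Lambda(\mathbb EV,\mathbb EV')=(1+\alpha)^{1/2}(1+\alpha)^{-1/2}=1 .$$
Admissibility gives $\mathbb E\Lambda(V,V')\le1$, which forces equality in Jensen's inequality. Thus $V=\sigma^2/(1+\alpha)$ and $V'=\sigma^2$ almost surely, and the true law is $P_\theta$. Conversely, if the true law is $P_\theta$, the same integral gives $G_j=1$ for all $j$. ■

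## APPENDIX D PROOF OF THEOREM 3.5

Rescale so that $\sigma_\star=1$, and put $\kappa=\alpha_\star/(1+\alpha_\star)$. Write $\varphi_C$ for the density of $\mathcal N(0,C)$. The noise has density
$$f=\sqrt{1+\alpha_\star}\;e^{-\alpha_\star\epsilon_g^2/2}\,\varphi_R$$
and covariance $R-\kappa Re_ge_g^\top R$. Thus $s_i=1-\kappa R_{ig}^2$ is uniquely minimized at $i=g$, and
$$S:=\mathbb E\|\epsilon\|^2\le S_0:=K-\kappa .$$
We use the elementary bound $\mathbb Ee^{-\beta(W-z)^2/2}\le(1+\beta c)^{-1/2}$, valid for $W\sim\mathcal N(0,c)$ and any $z$.

**Case $\beta\le\alpha_\star$.** Hölder's inequality with weights $1-\beta/\alpha_\star$ and $\beta/\alpha_\star$ gives, for each $i$,
$$\mathbb E_x\big[h_ie^{\beta\epsilon_g^2/2}\big]=\sqrt{1+\alpha_\star}\int e^{-(\alpha_\star-\beta)\epsilon_g^2/2}\,e^{-\beta(\epsilon_i-\delta_i)^2/2}\,\varphi_R\le1 .$$
By Jensen's inequality, $\mathbb E_x\log Z\le-\beta s_g/2$. Equality requires $Ze^{\beta\epsilon_g^2/2}$ to be constant, hence $p=e_g$. Taking the quadratic term into account, $(\mathbf m,e_g)$ is the unique maximizer of $\ell_x$.

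With $v=\sigma^2/(1+\alpha)$, its likelihood is
$$-\frac12\Big[\log v+\frac{1-\kappa}v+(K-1)\log\sigma^2+\frac{S-1+\kappa}{\sigma^2}\Big].$$
This is uniquely maximized at $v=1-\kappa$ and $\sigma^2=(S-1+\kappa)/(K-1)\in(v,1]$. The corresponding $\beta=1/v-1/\sigma^2$ lies in $(0,\alpha_\star]$. So $\mathcal L$ has a unique maximizer in this range, and it has the stated form.

**Case $\beta>\alpha_\star$.** Define
$$F(S,\beta)=\max_{c>0}\tfrac12\big[-K\log c-S/c+\log(1+\beta c)\big].$$
The maximizer $c(S,\beta)$ is the unique root of $(K-1)c+c/(1+\beta c)=S$. It is strictly increasing in both arguments, and $c(S_0,\alpha_\star)=1$. The derivative $\partial_\beta F=c/(2+2\beta c)$ increases with $S$, so
$$F(S,\beta)-F(S,\alpha_\star)\le F(S_0,\beta)-F(S_0,\alpha_\star).\tag{11}$$

Take $c=c(S_0,\beta)>1$. The ratio $f/\varphi_{cR}$ tends to zero at infinity, whereas $Z$ stays bounded away from zero along any axis $l$ with $p_l<1$. The two are not proportional, so Jensen's inequality applied to $Z\varphi_{cR}/f$ is strict:
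$$\begin{aligned}\mathbb E_x\log Z&<\mathrm{KL}(f\|\varphi_{cR})+\log\int Z\varphi_{cR}\\&\le\tfrac12\big[S_0/c-K+K\log c+\log(1+\alpha_\star)\big]-\tfrac12\log(1+\beta c)\\&=F(S_0,\alpha_\star)-F(S_0,\beta)-\kappa/2 .\end{aligned}$$
Since $\mathcal L(\theta)\le F(S,\beta)+\mathbb E\log Z$, inequality (11) yields
$$\mathcal L(\theta)<F(S,\alpha_\star)-\kappa/2 .$$
The right-hand side is the likelihood of $(\mathbf m,e_g)$ with $\beta=\alpha_\star$ and $\sigma^2=c(S,\alpha_\star)$. Every parameter in this case is thus strictly worse than one from the first case. ■

**A counterexample with a random lag.** Mix the laws (5) over $g\sim\pi$, and fix $\beta=\alpha_\star$. Let $Z_\pi$ be $Z$ at $(\mathbf m,\pi)$. Then $f=\sqrt{1+\alpha_\star}\,Z_\pi\varphi_R$, so $\mathbb E_x[Z/Z_\pi]\le1$ for all predictors and weights. By Jensen's inequality, $(\mathbf m,\pi)$ maximizes $\ell_x$.

However, $s_i=1-\kappa\sum_j\pi_jR_{ij}^2$. For $K=3$, $R_{ij}=2^{-|i-j|/2}$ and $\pi=(0.4,0.3,0.3)$, the rule selects lag 1, although $s_2=1-0.65\kappa<s_1=1-0.625\kappa$.

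## APPENDIX E PROOF OF THEOREM 4.1

The first claim follows from Lemma A.1. Fix $x$. The constants below depend only on the quantities allowed for $C_x$. Let $\bar\beta=\max_H\alpha/\sigma^2$ and
$$W=\exp\big(-\bar\beta(\|\epsilon\|+\|\delta^0\|)^2/2\big).$$
At every iteration, $W\le h_i\le1$. Hence $W\le Z\le1$ and $G_i\ge c_0:=\mathbb E_xW>0$, for any weights.

*The next leader has non-negligible weight.* Let $j=\hat I_{t+1}$. Then
$$1/K\le p_j^{t+1}=\mathbb E_xq_j\le\mathbb E_x\min(1,p_j^t/W).$$
The right-hand side tends to zero with $p_j^t$. So $p_j^t\ge c_1$ for a constant $c_1>0$.

*A potential.* Set $M_t=\max_ip_i^t/p_k^t\ge1$. If $j=k$, then $M_{t+1}=1\le M_t$.

Otherwise, form $\tilde p$ from $p^t$ by lowering $p_k^t$ to $\min(p_k^t,p_j^t)$ and renormalizing. This can only increase $q_j$ and decrease $q_k$. Moreover $\tilde p_j\ge c_1$ and $1\le\tilde p_j/\tilde p_k\le M_t$. Writing $\tilde G$ for $G$ at $\tilde p$, we obtain
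$$M_{t+1}=\frac{\mathbb E_xq_j}{\mathbb E_xq_k}\le\frac{\tilde p_j\tilde G_j}{\tilde p_k\tilde G_k}\le M_t\frac{\tilde G_j}{\tilde G_k}.$$
Since $c_0\le\tilde G_j\le1/c_1$, Lemma A.2 gives, for a constant $c_2$,
$$\tilde G_k/\tilde G_j\ge1+c_1\Gamma_j(\beta_t)-c_2r^t.$$

*Counting mistakes.* By continuity and compactness, there is $\gamma\in(0,1]$ such that $c_1\Gamma_j(\beta)\ge\gamma$ on $H$ for every non-optimal $j$. Choose $t_0$ with $c_2r^{t_0}\le\gamma/2$.

For $t\ge t_0$, a non-optimal $\hat I_{t+1}$ lowers $\log M_t$ by at least $\log(1+\gamma/2)$. Any other step raises it by at most $2c_2r^t$. Also $p_k^{t+1}\ge c_0p_k^t$, so $M_{t_0}\le c_0^{-t_0}/p_k^0$. As $\log M_t\ge0$, the number of non-optimal iterations is at most
$$t_0+1+\frac{\log(1/p_k^0)+t_0\log(1/c_0)+2c_2/(1-r)}{\log(1+\gamma/2)} .$$

The integrand in (4) therefore tends to zero for almost every $x$. It is bounded by the integrable function $\|\delta^0\|^2+\sum_is_i$, so $\mathcal E(\theta_t)\to0$ by dominated convergence. ■
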